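\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\mm{\boldsymbol{\mu}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\PP{\mathcal{P}}
\def\Prob{\mathbb{P}}
\def\spt{{\rm spt}}
\def\Id{{\rm Id}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the Best Constant in the $L^\infty$ Estimate for Discrete Optimal Transport with Several Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auricchio and Veneroni bounded the $L^\infty$ transportation cost between two discrete measures by the integral cost, with a constant that depends only on the weights. We study the best such constant, valid for all costs, for $k$ marginals on $n$ points. For $k=2$ their constant cannot be improved for any pair of measures. For $k\geq3$ the best constant is at most $2^{-1/(8\tau)}$ whenever no atom is heavier than $\tau\leq1/8$. Our main result concerns fixed $k\geq3$ and independent, uniformly random weight vectors: with probability tending to one, the best constant is $n^{-(k(k-1)+o(1))n}$. This rate is attained by the cost $|x_1+\dots+x_k|$, once the atoms are placed on the line in a way that depends on the weights.
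\end{abstract}

\noindent AMS: 49Q22, 90C08, 60C05.

\section{Introduction}

A transportation plan can be judged by its average cost or by its largest cost. The average never exceeds the maximum, and under suitable assumptions the two optimal values also satisfy a reverse inequality. Bouchitt\'e, Jimenez and Mahadevan \cite{BJM} proved one for measures with a density bounded from below. Jylh\"a and Rajala \cite{JR} showed that the relevant condition is compactness and connectedness of the support. De Pascale and Pinheiro \cite{DP} recently treated repulsive pair interactions between any number of equal marginals.

Discrete measures have disconnected supports, and for them arithmetic takes the place of geometry. Auricchio and Veneroni \cite{AV} proved that an optimal plan of minimal support is the sum of two deterministic plans. They deduced a reverse inequality that holds for every cost. Its constant is the smallest nonzero difference between a partial sum of the weights of one marginal and a partial sum of the weights of the other.

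Problems with three or more marginals arise in the study of barycenters \cite{AC,ABM}, in risk aggregation \cite{WW}, and in physics \cite{Pass}. Their polytopes of plans are much less rigid \cite{DK}. They have fractional vertices even for uniform marginals \cite{Kr,LL,Fr}, and every rational polytope can be represented as a face of one of them \cite{DO}. In particular, specially chosen marginals admit vertices with exponentially small entries; see also the ill-conditioned $0$--$1$ matrices of Alon and V\~u \cite{AlonVu}. These constructions leave open what happens when the weights are given in advance, which is the situation of \cite{AV}.

In this paper we study the best constant $\alpha(\mm)$, valid for all costs, for given weights $\mm=(\mu_1,\dots,\mu_k)$ on $n$ points. For $k=2$ it is exactly the constant of \cite{AV} (Corollary \ref{cor:two}). Thus it equals $1/n$ for uniform weights, and it is at least $4^{-n}n^{-2}$ for most weights. For $k\geq3$ the decomposition into deterministic plans survives (Theorem \ref{th:structure}), but the constant is exponentially small for \emph{every} choice of weights of size $O(1/n)$ (Theorem \ref{th:all}). Our main result, Theorem \ref{th:main}, gives its typical size. If $k\geq3$ is fixed and the $\mu_i$ are independent and uniformly distributed on the simplex, then, with probability tending to one,
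\[
\alpha(\mm)=n^{-(k(k-1)+o(1))\,n}.
\]
The cost that attains this rate depends on the weights, as it must (Remark \ref{rmk:fixed}). As an application, we find the sharp exponent for the smallest atom that can be forced in a barycenter of three planar measures with random weights (Corollary \ref{cor:bar}).

\section{Basic Notions on Multi-Marginal Transport}

In this section we fix the notation and recall the two-marginal estimate. Let $X=\{1,\dots,n\}$ and $[k]=\{1,\dots,k\}$, and let $\PP(X)$ be the simplex of probability measures on $X$. Given $\mm\in\PP(X)^k$, we write $\Pi(\mm)$ for the polytope of probability measures on $X^k$ with marginals $\mu_1,\dots,\mu_k$.

\begin{definition}
For a cost $c:X^k\to[0,\infty)$ we set
\[
W_c(\mm)=\min_{\pi\in\Pi(\mm)}\sum_{\x}c(\x)\pi(\x),\qquad
W_c^{(\infty)}(\mm)=\min_{\pi\in\Pi(\mm)}\ \max_{\x\in\spt(\pi)}c(\x).
\]
As in \cite{AV}, a minimizer of the first problem is \emph{trim} if no other minimizer has fewer atoms.
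\end{definition}

\begin{definition}
The \emph{best constant} $\alpha(\mm)$ is the largest number such that
\begin{equation}\label{eq:est}
W_c(\mm)\geq\alpha(\mm)\,W_c^{(\infty)}(\mm)\qquad\text{for every cost }c.
\end{equation}
\end{definition}

\noindent Applying \eqref{eq:est} to $c^p$ gives $W_c^{(\infty)}\leq(W_{c^p}/\alpha)^{1/p}$ for every $p\geq1$.

\begin{theorem}[Theorem 3 and Corollaries 1 and 2, \cite{AV}]
For $k=2$, every trim plan is the sum of two deterministic plans, and $\alpha(\mm)\geq\delta(\mm)$, where
\[
\delta(\mm)=\min\big\{|\mu_1(A)-\mu_2(B)|:\ A,B\subset X,\ \mu_1(A)\neq\mu_2(B)\big\}.
\]
\end{theorem}

\noindent With a third marginal, partial sums no longer control the constant.

\begin{example}
Take three copies of the uniform measure on $\{0,1\}$, and let $c$ be the indicator function of $\{x_1+x_2+x_3\neq1\}$. Under any plan the sum has mean $3/2$, so $W_c^{(\infty)}=1$. The uniform measure on $(1,0,0)$, $(0,1,0)$, $(0,0,1)$, $(1,1,1)$ is a plan of cost $1/4$. Hence $\alpha\leq1/4$, although all partial sums are multiples of $1/2$.
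\end{example}

\section{Structure of discrete plans with several marginals}

The results of this section are standard linear programming, and we include the short proofs. To each $\x\in X^k$ we attach the vector $v_\x=(\delta_{x_1},\dots,\delta_{x_k})\in\R^{kn}$. These vectors span a space of dimension
\[
r=k(n-1)+1,
\]
and their convex hull is $\PP(X)^k$. A nonnegative measure $\pi$ belongs to $\Pi(\mm)$ exactly when $\sum_\x\pi(\x)v_\x=\mm$. It is a vertex exactly when the vectors $v_\x$, $\x\in\spt(\pi)$, are linearly independent. We call a measure on $X^k$ \emph{deterministic over the $i$-th factor} if its atoms have distinct $i$-th coordinates.

\begin{theorem}\label{th:structure}
Let $k\geq2$ and $\mm\in\PP(X)^k$. Every trim plan is a vertex of $\Pi(\mm)$. Every vertex is a sum $\pi^{(1)}+\dots+\pi^{(k)}$, with $\pi^{(i)}$ deterministic over the $i$-th factor. Moreover,
\begin{equation}\label{eq:vertex}
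\alpha(\mm)=\min\{\pi(\x):\ \pi\text{ is a vertex of }\Pi(\mm),\ \x\in\spt(\pi)\}.
\end{equation}
\end{theorem}

\begin{proof}
If an optimal plan is not a vertex, we can move it in both directions along a linear dependence among its atoms. The cost stays constant, by optimality, and we can move until an atom disappears. So the plan is not trim.

By linear independence, any $s$ atoms of a vertex $\pi$ involve at least $s$ pairs $(i,x_i)$. Hall's theorem then assigns to each atom one of its $k$ pairs, with no pair used twice. We let $\pi^{(i)}$ consist of the atoms whose pair has index $i$.

Every cost has an optimal vertex, and this gives $\geq$ in \eqref{eq:vertex}. Conversely, let $\x$ be an atom of a vertex $\pi$. Put $c=0$ on $\spt(\pi)\setminus\{\x\}$ and $c=1$ elsewhere. Since $\pi$ is the only plan concentrated on $\spt(\pi)$, we have $W_c^{(\infty)}=1$, while $W_c\leq\pi(\x)$.
\end{proof}

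\begin{corollary}\label{cor:two}
If $k=2$, then $\alpha(\mm)=\delta(\mm)$ for every $\mm$.
\end{corollary}

\begin{proof}
The support of a vertex $\pi$ is a bipartite forest. Delete an edge $(x,y)$, and let $A$ and $B$ be the two sides of the component that contains $x$. Then $\pi(x,y)=\mu_1(A)-\mu_2(B)$, so $\alpha\geq\delta$. Conversely, if $\mu_1(A)\neq\mu_2(B)$, the cost $c(x,y)=|1_A(x)-1_B(y)|$ has $W_c=|\mu_1(A)-\mu_2(B)|$ and $W_c^{(\infty)}=1$.
\end{proof}

Our upper bounds on $\alpha$ rest on one observation. For $f=(f_1,\dots,f_k)$ with $f_i:X\to\Z$, and for $m\in\Z$, we put
\[
S(f,\mm)=\sum_{i,x}f_i(x)\mu_i(x),\qquad E_m=\Big\{\x\in X^k:\sum_if_i(x_i)=m\Big\}.
\]

\begin{lemma}\label{lm:test}
If $S(f,\mm)\neq m$, then $0<\alpha(\mm)\leq\pi(X^k\setminus E_m)$ for every $\pi\in\Pi(\mm)$.
\end{lemma}

\begin{proof}
Under every plan, $\sum_if_i(x_i)$ has mean $S(f,\mm)$, so no plan is concentrated on $E_m$. Apply \eqref{eq:est} to the indicator function of $X^k\setminus E_m$. Positivity follows from \eqref{eq:vertex}.
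\end{proof}

\section{An Exponential Bound for All Small Weights}

We now adapt a chain of doublings, a familiar device for producing large coefficients (see, e.g., \cite{DO}), to weights that we are not free to choose.

\begin{theorem}\label{th:all}
Let $k\geq3$, and assume that every atom of $\mu_1,\mu_2,\mu_3$ has mass at most $\tau\leq1/8$. Then
\[
\alpha(\mm)\leq2^{-1/(8\tau)}.
\]
If all the $\mu_i$ are uniform and $n\geq8$, then $n^{-1}k^{-kn/2}\leq\alpha(\mm)\leq2^{-n/8}$.
\end{theorem}

\begin{proof}
We may assume $k=3$ for the upper bound, since the other marginals can be attached independently, with $f_i=0$. Let $J=\lfloor1/(8\tau)\rfloor-1$. For each $i$ we choose disjoint sets $A^i_0,\dots,A^i_J\subset X$, and we write $a^i_j=\mu_i(A^i_j)$. Note that a set of mass greater than $\theta\geq0$ contains a subset of mass in $(\theta,\theta+\tau]$.

First choose $a^2_j,a^3_j\in(2\tau,3\tau]$. Then set $t_J=0$ and, for $j=J,\dots,0$ in this order, choose $A^1_j$ so that
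\begin{equation}\label{eq:rec}
t_{j-1}:=2t_j+a^1_j-a^2_j-a^3_j\in(\tau,2\tau].
\end{equation}
This is the choice $\theta=a^2_j+a^3_j-2t_j+\tau\in(\tau,7\tau]$. It is possible because each step uses mass at most $8\tau$ and $8\tau(J+1)\leq1$.

Let $O^i=X\setminus\bigcup_jA^i_j$. Put $f_1=2^j$ on $A^1_j$, put $f_i=-2^j$ on $A^i_j$ for $i=2,3$, and put $f_i=0$ on $O^i$. By \eqref{eq:rec},
\[
S(f,\mm)=\sum_{j=0}^J2^j(t_{j-1}-2t_j)=t_{-1}\neq0.
\]

Set $t'_J=0$ and $t'_j=t_j-2^{-j-1}t_{-1}$ for $-1\leq j<J$. Then $t'_{-1}=0$ and $0\leq t'_j\leq2\tau$. On each of the following subsets of $E_0$ we place a multiple of the restriction of $\mu_1\otimes\mu_2\otimes\mu_3$, with the indicated mass:
\[
\begin{array}{lll}
A^1_{j+1}\times A^2_j\times A^3_j, & \text{mass }t'_j, & 0\leq j<J,\\[2pt]
A^1_j\times A^2_j\times O^3, & \text{mass }a^2_j-t'_j, & 0\leq j\leq J,\\[2pt]
A^1_j\times O^2\times A^3_j, & \text{mass }a^3_j-t'_j, & 0\leq j\leq J.
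\end{array}
\]
This uses exactly the mass of every $A^2_j$ and $A^3_j$. From each of $O^2$ and $O^3$ it uses at most $3/8$, while at least $5/8$ is available. From $A^1_j$ it uses $a^2_j+a^3_j-2t'_j+t'_{j-1}$. By \eqref{eq:rec}, this equals $a^1_j$ if $j<J$, and $a^1_J-2^{-J}t_{-1}$ if $j=J$.

Couple the remaining masses in any way. Since $O^1\times O^2\times O^3\subset E_0$, the resulting plan gives $X^3\setminus E_0$ the mass
\[
2^{-J}t_{-1}\leq8\tau\,2^{-1/(8\tau)}\leq2^{-1/(8\tau)},
\]
and Lemma \ref{lm:test} applies.

For uniform weights and a vertex $\pi$, Cramer's rule writes $n\pi(\x)$ as an integer divided by a minor of the matrix with columns $v_\x$. By Hadamard's inequality, this minor is at most $k^{kn/2}$ in absolute value. The lower bound follows from \eqref{eq:vertex}.
\end{proof}

\section{The Best Constant for Typical Weights}

From now on $k\geq3$ is fixed and $n$ is large. The symbol $\Prob_{\mm}$ refers to the uniform distribution on $\PP(X)^k$.

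We place the atoms at random integers of size almost $n^{k-1}$. There are so many placements $f$ that some of them bring $S(f,\mm)$ extremely close to an integer $m$ (Lemma \ref{lm:hit}). On the other hand, $E_m$ is still rich enough that the mean is the only obstruction to a plan concentrated on it (Lemma \ref{lm:mix}). We then show that one placement has both properties.

Fix $\eta\in(0,1/2)$. We write $C$ for constants that depend only on $k$ and $\eta$, and $a\lesssim b$ for $a\leq Cb\log^Cn$. Set
\[
Q=\lceil n^{k-1-\eta}\rceil,\qquad q=2Q+1,\qquad I=\{-Q,\dots,Q\},\qquad \eps=n^{-k(k-1-2\eta)n}.
\]
Let $u$ be the uniform probability on $I$ and let $u_j$ be its $j$-fold convolution. From $u_{j+1}=u_j*u$ we get
\begin{equation}\label{eq:u}
u_j\leq\frac1q,\qquad u_j\geq\frac{2^{1-j}}q\ \text{ on }I,\qquad |u_j(s+1)-u_j(s)|\leq\frac1{q^2}\ \text{ for }j\geq2.
\end{equation}
We define
\[
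Z=u_k(0),\qquad \lambda=u\,u_{k-1}/Z,\qquad \omega=Z/u_{k-1}\ \text{ on }I.
\]
Then $\lambda$ is a probability on $I$, we have $\omega\lambda=u$, and $qZ$, $q\lambda$, $\omega$ lie between $1/C$ and $C$. \emph{The $kn$ values $f_i(x)$ are drawn independently from $\lambda$}, and $\Prob_f$ refers to this choice.

For $g:\Z\to\R$ we write $\hat g(\theta)=\sum_ag(a)\exp(2\pi\sqrt{-1}\,a\theta)$. By \eqref{eq:u}, both $u$ and $\lambda$ have total variation at most $C/q$ as functions on $\Z$. Summation by parts bounds their transforms by $\min\{1,C/(q\,{\rm dist}(\theta,\Z))\}$. Hence
\begin{equation}\label{eq:L1}
\int_0^1|\hat u|\lesssim\frac1q,\qquad \Lambda:=\int_0^1|\hat\lambda|\lesssim\frac1q.
\end{equation}

We call $(f,\mm)$ a \emph{hit} if the fractional part of $S(f,\mm)$ lies in $(0,\eps)$. The next lemma is a Fourier estimate of the kind used for random number partitioning \cite{BCP}.

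\begin{lemma}\label{lm:hit}
With $\Prob_{\mm}$-probability tending to one, $\Prob_f\big((f,\mm)\text{ is a hit}\big)\geq\eps/4$.
\end{lemma}

\begin{proof}
Let $K$ be the $1$-periodic tent function of height one supported on $[0,\eps]+\Z$. Its Fourier coefficients satisfy $K_0=\eps/2$ and $|K_t|\leq\eps/2$. Also $\sum_t|K_t|=1$, since the centered tent has nonnegative coefficients. Expanding the mean of $K(S(f,\mm))$, we get
\begin{equation}\label{eq:fourier}
\Prob_f(\text{hit})\geq\frac\eps2-\sum_{t\neq0}|K_t|\prod_{i=1}^k\prod_{x=1}^{n-1}|\hat\lambda(t\mu_i(x))|.
\end{equation}
The first $n-1$ weights of $\mu_i$ have density $(n-1)!$ on $\{s\geq0:\sum s_x\leq1\}$. This density is at most $e^n\prod_x(ne^{-ns_x})$. Summing over periods,
\[
\int_0^\infty ne^{-ns}|\hat\lambda(ts)|\,ds\leq\frac{n\Lambda}{|t|}\sum_{j\geq0}e^{-nj/|t|}\leq\Lambda\Big(1+\frac n{|t|}\Big).
\]
We treat $|t|\leq n$ and $|t|>n$ separately. The $\Prob_{\mm}$-mean of the sum in \eqref{eq:fourier} is then at most
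\[
n\eps\,e^{kn}(2n\Lambda)^{k(n-1)}+e^{kn}(2\Lambda)^{k(n-1)}.
\]
Since $\Lambda\lesssim n^{-(k-1-\eta)}$ and $k-1-\eta>3/2$, both terms are $o(\eps)$. Markov's inequality concludes the proof.
\end{proof}

\begin{definition}
We say that $\mm$ is \emph{regular} if $n^{-4}\leq\mu_i(x)\leq2n^{-1}\log^2n$ for all $i,x$. We say that $f$ is \emph{mixing for} $\mm$ if the following holds. Whenever $\mm'\in\PP(X)^k$ satisfies $|\mu'_i(x)-\mu_i(x)|\leq\mu_i(x)/n$ for all $i,x$, and $m=S(f,\mm')$ is an integer, some plan in $\Pi(\mm')$ is concentrated on $E_m$.
\end{definition}

\noindent In the language of \cite{WW}, the measures $(f_i)_\#\mu_i'$ are then jointly mixable.

We will use the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} in the following form. If $Y_1,\dots,Y_n$ are independent positive semidefinite operators in dimension $d$, with $\|Y_x\|\leq b$, then
\begin{equation}\label{eq:tropp}
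\Prob\Big(\Big\|\sum_xY_x\Big\|\geq t\Big)\leq d\,2^{-t/b}\qquad\text{for }t\geq2e\Big\|\sum_x\mathbb EY_x\Big\|.
\end{equation}

\begin{lemma}\label{lm:mix}
For all large $n$ and every regular $\mm$,
\[
\Prob_f(f\text{ is mixing for }\mm)\geq1-n^{-6}.
\]
\end{lemma}

\begin{proof}
Each random estimate below fails with probability smaller than any power of $1/n$, uniformly in $\mm$. We may therefore impose polynomially many of them at once.

\medskip
\noindent\emph{Step 1: concentration.} Define the random measures
\[
\rho_j=\sum_x\mu_j(x)\,\omega(f_j(x))\,\delta_{f_j(x)}.
\]
They are independent, have mean $u$, and have mass at most $C$. For $J\subset[k]$, let $\rho_J$ be the convolution of the $\rho_j$ with $j\in J$. Since $\sum_x\mu_j(x)^2\lesssim1/n$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
|S(f,\mm)|\lesssim Qn^{-1/2},\qquad \|\hat\rho_j-\hat u\|_\infty\lesssim n^{-1/2}.
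\end{equation}
For the second bound we use a grid of mesh $n^{-k}$ and the fact that both transforms are $CQ$-Lipschitz.

Let $g$ be supported in $[-kQ,kQ]$, independent of $f_j$, with $\sum_s|g(s)|\leq C$. Then $(g*\rho_j)(s)$ is a sum of independent terms of size $\lesssim\|g\|_\infty/n$, with total variance $\lesssim\|g\|_\infty/(nq)$. Bernstein's inequality and the bound $\|g*u\|_\infty\leq C/q$ give
\begin{equation}\label{eq:bern}
\|g*(\rho_j-u)\|_\infty\lesssim\sqrt{\frac{\|g\|_\infty}{nq}}+\frac{\|g\|_\infty}n,\qquad
\|g*\rho_j\|_\infty\lesssim\frac1q+\frac{\|g\|_\infty}n.
\end{equation}
By induction, starting from $g=\delta_0$, we get $\|\rho_J\|_\infty\lesssim1/q+n^{-\#J}$.

Now fix $i\neq j$, let $J=[k]\setminus\{i,j\}$, and put $D=\rho_J-u_{k-2}$. Then $\sum_s|D(s)|\leq C$, and \eqref{eq:hoeff} and \eqref{eq:bern} yield
\begin{equation}\label{eq:D}
q\|D\|_\infty\lesssim n^{1-\eta},\qquad \|\hat D\|_\infty\lesssim n^{-1/2},\qquad q\,\big\||D|*\rho_j\big\|_\infty\lesssim1.
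\end{equation}
We have $\rho_{[k]\setminus\{i\}}-u_{k-1}=\rho_J*(\rho_j-u)+D*u$. We bound the first term by \eqref{eq:bern} and the second by $\|\hat D\|_\infty\int_0^1|\hat u|$. With \eqref{eq:L1}, this gives
\begin{equation}\label{eq:deg}
q\,\|\rho_{[k]\setminus\{i\}}-u_{k-1}\|_\infty\lesssim n^{-\eta/2}.
\end{equation}

\medskip
\noindent\emph{Step 2: an approximate plan.} By \eqref{eq:hoeff}, only integers $|m|\leq Qn^{-1/3}$ can occur in the definition of mixing. For such an $m$, set
\[
\gamma(\x)=Z^{-1}\,1_{E_m}(\x)\prod_i\mu_i(x_i)\,\omega(f_i(x_i)).
\]
The $i$-th marginal of $\gamma$ is $d_i\mu_i$, where, by \eqref{eq:u} and \eqref{eq:deg},
\begin{equation}\label{eq:d}
d_i(x)=\frac{\rho_{[k]\setminus\{i\}}(m-f_i(x))}{u_{k-1}(-f_i(x))}=1+O(n^{-\eta/3}).
\end{equation}
We will correct $\gamma$ by a factor $1+\sum_jh_j(x_j)$. On $H=\bigoplus_iL^2(\mu_i)$, define
\[
(Th)_i(x)=\frac1{\mu_i(x)}\sum_{\y:\,y_i=x}\gamma(\y)\sum_jh_j(y_j).
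\]
This operator is self-adjoint, and $\langle Th,h\rangle=\sum_\y\gamma(\y)\big(\sum_jh_j(y_j)\big)^2$. Its diagonal blocks are the multiplications by $d_i$. For $i\neq j$, its $(i,j)$ block has the following kernel with respect to $\mu_j$:
\[
Z^{-1}\omega(f_i(x))\,\omega(f_j(y))\,\rho_{[k]\setminus\{i,j\}}\big(m-f_i(x)-f_j(y)\big).
\]
Let $A$ have zero diagonal blocks and the same off-diagonal kernels, with $u_{k-2}$ in place of $\rho_{[k]\setminus\{i,j\}}$. Write
\[
T=\Id+A+R.
\]
The kernels of $A$ are bounded by $C$. The entries of $T$ are nonnegative, with row sums $kd_i(x)$. Therefore
\begin{equation}\label{eq:sup}
\|Ah\|_\infty\leq C\|h\|_H,\qquad \|Rh\|_\infty\leq C\|h\|_\infty.
\end{equation}

\medskip
\noindent\emph{Step 3: the remainder is small.} We claim that
\begin{equation}\label{eq:R}
\|R\|_{H\to H}\leq n^{-\eta/4}.
\end{equation}
The diagonal blocks are controlled by \eqref{eq:d}. For $i\neq j$, condition on the $f_l$ with $l\neq i,j$, and put $G(s)=qD(m-s)$. Up to bounded multipliers, the $(i,j)$ block of $R$ is the last of the following three operators:
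\[
\begin{array}{ll}
G_0:L^2(\lambda)\to L^2(\lambda), & \text{with kernel }G(a+b),\\[2pt]
G_1:L^2(\mu_j)\to L^2(\lambda), & \text{with kernel }G(a+f_j(y)),\\[2pt]
G_2:L^2(\mu_j)\to L^2(\mu_i), & \text{with kernel }G(f_i(x)+f_j(y)).
\end{array}
\]
We pass from each to the next by sampling one variable, as is usual for random submatrices \cite{RV}. By Plancherel's theorem and \eqref{eq:D},
\[
\|G_0\|\leq\|\lambda\|_\infty\|\hat G\|_\infty\lesssim n^{-1/2}.
\]

Next, $G_1G_1^*=\sum_y\mu_j(y)\,\xi_y\otimes\xi_y$, where the vectors $\xi_y=G(\cdot+f_j(y))\in L^2(\lambda)$ are independent. This sum has mean $G_0G_0^*$. Moreover,
\[
\|\xi_y\|^2\leq\|\lambda\|_\infty\|G\|_\infty\sum_s|G(s)|\lesssim n^{1-\eta}.
\]
Since $\mu_j(y)\lesssim1/n$, inequality \eqref{eq:tropp} gives $\|G_1\|^2\lesssim n^{-\eta}$.

Finally, condition also on $f_j$. Then $G_2^*G_2=\sum_x\mu_i(x)\,\zeta_x\otimes\zeta_x$, where the vectors $\zeta_x=G(f_i(x)+f_j(\cdot))\in L^2(\mu_j)$ are independent. This sum has mean $G_1^*G_1$. By \eqref{eq:D},
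\[
\|\zeta_x\|^2\leq C\|G\|_\infty\,q\,\big\||D|*\rho_j\big\|_\infty\lesssim n^{1-\eta}.
\]
A second use of \eqref{eq:tropp} gives $\|G_2\|^2\lesssim n^{-\eta}$, and \eqref{eq:R} follows.

\medskip
\noindent\emph{Step 4: a spectral gap.} The rest of the proof is deterministic. The kernel of $T$ contains the space
\[
N=\Big\{(\sigma f_i+b_i)_{i\in[k]}:\ \sigma,b_1,\dots,b_k\in\R,\ \sigma m+\sum_ib_i=0\Big\}.
\]
We claim that there is $\kappa=\kappa(k)>0$ such that, for large $n$,
\begin{equation}\label{eq:gap}
\ker T=N\qquad\text{and}\qquad T\geq\kappa\ \text{ on }N^\perp.
\end{equation}

We first study the limit operator. Let $\bar u$ be the uniform density on $[-1,1]$, with convolution powers $\bar u_j$. On $[-1,1]$, put $\bar\lambda=\bar u\,\bar u_{k-1}/\bar u_k(0)$ and $\bar\omega=\bar u/\bar\lambda$. Let $\bar A$ act on $L^2(\bar\lambda)^k$, with zero diagonal blocks and with off-diagonal kernels
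\[
\bar\omega(a)\,\bar\omega(b)\,\bar u_{k-2}(a+b)/\bar u_k(0).
\]
Consider the uniform probability on $\Sigma=\{a\in[-1,1]^k:\sum_ia_i=0\}$. Its one-dimensional marginals are $\bar\lambda$, and the kernel above is the density of its two-dimensional marginals with respect to $\bar\lambda\otimes\bar\lambda$. Hence $\langle(\Id+\bar A)\phi,\phi\rangle$ is the average of $(\sum_i\phi_i(a_i))^2$ over $\Sigma$.

Suppose $(\Id+\bar A)\phi=0$. Then $\phi=-\bar A\phi$ is continuous, being $\bar\omega$ times a sum of convolutions of $L^2$ functions. So $\sum_i\phi_i(a_i)=0$ everywhere on $\Sigma$. Put $\psi_i=\phi_i-\phi_i(0)$. Points of $\Sigma$ with two nonzero coordinates give $\psi_i(a)=-\psi_j(-a)$ for $i\neq j$. As $k\geq3$, all the $\psi_i$ equal one odd function $\psi$. Points with three nonzero coordinates give $\psi(a)+\psi(b)=\psi(a+b)$ whenever $a,b,a+b\in[-1,1]$. Thus $\psi$ is linear. Since also $\sum_i\phi_i(0)=0$, the kernel of $\Id+\bar A$ has dimension $k$. As $\bar A$ is compact, the rest of the spectrum lies in $[3\kappa,\infty)$ for some $\kappa\in(0,1/3]$.

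We transfer this gap to $T$ by finite-rank approximation, as in \cite{KG}. It suffices to consider an arbitrary sequence of data $(n,\mm,f,m)$ that satisfy the estimates above, with $n\to\infty$. By \eqref{eq:hoeff} and L\'evy's theorem, the measures $\rho_i$, rescaled by $1/Q$, converge weakly to $\bar u$. The rescaled function $\omega$ converges uniformly to $\bar\omega$, so $(f_i/Q)_\#\mu_i$ converges weakly to $\bar\lambda$. In particular the $f_i$ are not constant, and $\dim N=k$.

Choose a self-adjoint operator $B$ with polynomial kernels such that $\|\bar A-B\|_{HS}<\kappa$, where $HS$ denotes the Hilbert--Schmidt norm. Let $B_n$ act on $H$ by the same kernels, evaluated at $(f_i(x)/Q,f_j(y)/Q)$. The rescaled kernels of $A$ are bounded. Since $m/Q\to0$, they converge to those of $\bar A$ locally uniformly outside the null set $\{|a+b|=1\}$. Therefore
\[
\|A-B_n\|_{HS}\to\|\bar A-B\|_{HS}<\kappa.
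\]
The nonzero eigenvalues of $B_n$ are those of a matrix of fixed size, which depends continuously on finitely many moments of the $(f_i/Q)_\#\mu_i$. They therefore converge to those of $B$.

By Weyl's inequality, the $(k+1)$-th smallest eigenvalue of $\Id+B$ exceeds $2\kappa$. For large $n$ the same holds for $\Id+B_n$. By \eqref{eq:R} we also have $\|A+R-B_n\|<\kappa$ for large $n$. So $T$ has at most $k$ eigenvalues below $\kappa$, which proves \eqref{eq:gap}.

\medskip
\noindent\emph{Step 5: the correction.} Let $\mm'$ be as in the definition of mixing, with $S(f,\mm')=m$, and put $g_i=\mu_i'/\mu_i-d_i$. Then $\|g\|_\infty\leq Cn^{-\eta/3}$. If $\phi=(\sigma f_i+b_i)_i\in N$, then
\[
\langle g,\phi\rangle=\sum_i\int\phi_i\,d\mu_i'-\int\sum_i\phi_i(x_i)\,d\gamma=\Big(\sigma m+\sum_ib_i\Big)-0=0.
\]
By \eqref{eq:gap}, there is $h$ with $Th=g$ and $\|h\|_H\leq C\|g\|_\infty$. We have $(\Id+R)h=g-Ah$. Hence, with $\ell=\lceil8/\eta\rceil$,
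\[
h=\sum_{j=0}^{\ell-1}(-R)^j(g-Ah)+(-R)^\ell h.
\]
By \eqref{eq:sup}, the sum is at most $C\|g\|_\infty$ in the supremum norm. By regularity and \eqref{eq:R},
\[
\|R^\ell h\|_\infty\leq n^2\|R^\ell h\|_H\leq\|h\|_H.
\]
So $\|h\|_\infty\leq Cn^{-\eta/3}<1/k$ for large $n$. The measure $\gamma(\x)\big(1+\sum_jh_j(x_j)\big)$ is then nonnegative and concentrated on $E_m$. Its marginals are $(d_i+g_i)\mu_i=\mu_i'$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Fix $k\geq3$ and $\beta>0$, and let $\mu_1,\dots,\mu_k$ be independent and uniformly distributed on $\PP(X)$. With probability tending to one as $n\to\infty$,
\begin{equation}\label{eq:main}
n^{-k(k-1)n}\leq\alpha(\mm)\leq n^{-(k(k-1)-\beta)n}.
\end{equation}
Moreover, with probability tending to one there are $f_1,\dots,f_k:X\to\Z$, depending on $\mm$, such that the cost $c(\x)=|f_1(x_1)+\dots+f_k(x_k)|$ satisfies
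\begin{equation}\label{eq:line}
W_c^{(\infty)}(\mm)\geq1,\qquad W_{c^p}(\mm)\leq n^{(k-1)p}\,n^{-(k(k-1)-\beta)n}\quad\text{for all }p\geq1.
\end{equation}
\end{theorem}

\begin{proof}
We begin with the lower bound. The support of a vertex extends to a set of $r$ points whose vectors $v_\x$ span a simplex of full dimension in $\PP(X)^k$. The masses of the vertex are barycentric coordinates of $\mm$ in this simplex. Conditionally on lying in a given simplex, $\mm$ is uniform in it, so each coordinate is below $t$ with probability at most $rt$. By \eqref{eq:vertex},
\[
\Prob_{\mm}(\alpha<t)\leq\binom{n^k}{r}r^2t\leq\Big(\frac{en}r\Big)^rn^{k(k-1)n}\,r^2t.
\]
Since $en/r\to e/k<1$, this tends to zero for $t=n^{-k(k-1)n}$.

For the upper bound, take $\eta=\min\{\beta/(3k),1/4\}$. Let $\mathcal R$ be the set of those $\mm$ whose weights all lie in $[n^{-3},n^{-1}\log^2n]$. Since $\Prob_{\mm}(\mu_i(x)>t)=(1-t)^{n-1}$, we have $\Prob_{\mm}(\mathcal R)\to1$.

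If every $f_i$ is constant, then $S(f,\mm)$ is an integer and $(f,\mm)$ is not a hit. For every other $f$, fix $i,x,y$ with $\Delta:=f_i(x)-f_i(y)\geq1$. Let $\boldsymbol\nu$ be the vector with $i$-th component $\delta_x-\delta_y$ and other components zero, so that
\[
S(f,\mm+t\boldsymbol\nu)=S(f,\mm)+t\Delta.
\]
Given a hit $(f,\mm)$ with $\mm\in\mathcal R$, let $m=\lfloor S(f,\mm)\rfloor$. There is a unique $t\in(0,\eps)$ such that $\mm^*=\mm-t\boldsymbol\nu$ satisfies $S(f,\mm^*)=m$, and $\mm^*\in\PP(X)^k$. We say that the hit \emph{fails} if no plan in $\Pi(\mm^*)$ is concentrated on $E_m$.

Fix $f$ and a line parallel to $\boldsymbol\nu$, and measure length by the parameter $t$. The line meets $\PP(X)^k$ in a segment of length at most one. As $\Delta$ is an integer, the hits on this segment have total length at most $\eps$. Suppose that one of them, $\mm$, fails. For $|t|\leq n^{-5}$ the point $\mm+t\boldsymbol\nu$ is regular, and each weight of $\mm^*$ differs from the corresponding weight of this point by a relative error at most $1/n$. So $f$ is not mixing for any of these points.

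On every such line, then, the length of the failed hits is at most $\eps n^5$ times the length of the regular points for which $f$ is not mixing. Fubini's theorem and Lemma \ref{lm:mix} give
\[
(\Prob_{\mm}\otimes\Prob_f)(\text{failed hit})\leq\eps n^5\cdot n^{-6}=\eps/n.
\]
By Markov's inequality, $\Prob_f(\text{failed hit})\leq\eps/8$ outside a set of $\Prob_{\mm}$-probability at most $8/n$. Comparing with Lemma \ref{lm:hit}, we find that with probability tending to one $\mm$ lies in $\mathcal R$ and has a hit that does not fail.

For this hit, let $\pi^*\in\Pi(\mm^*)$ be concentrated on $E_m$. Since $\mu^*_i\leq(1+n^3\eps)\mu_i$, the marginals of $\pi^*/(1+n^3\eps)$ are bounded by the $\mu_i$. Coupling the remaining masses in any way, we obtain $\pi\in\Pi(\mm)$ with
\[
\pi(X^k\setminus E_m)\leq n^3\eps\leq n^{-(k(k-1)-\beta)n}.
\]
As $S(f,\mm)\neq m$, Lemma \ref{lm:test} proves \eqref{eq:main}.

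Finally, replace $f_1$ by $f_1-m$. The cost $c$ is integer-valued and at most $2kQ\leq n^{k-1}$. No plan is concentrated on $\{c=0\}$, so $W_c^{(\infty)}\geq1$. Evaluating $c^p$ on $\pi$ gives the second bound in \eqref{eq:line}.
\end{proof}

A \emph{barycenter} of three finitely supported measures $\nu_1,\nu_2,\nu_3$ on $\R^d$ is a minimizer of $\sum_iW_2^2(\cdot,\nu_i)$, where $W_2$ is the quadratic Wasserstein distance. The barycenters are exactly the images under $\bar z=(z_1+z_2+z_3)/3$ of the optimal plans for the cost $\sum_i|z_i-\bar z|^2$; see \cite{AC,ABM}.

\begin{corollary}\label{cor:bar}
Let $k=3$, $\beta>0$, and let $\mm$ be random as in Theorem \ref{th:main}. With probability tending to one, both of the following hold.
\begin{enumerate}
\item[(i)] For all $d$ and all injective maps $z_i:X\to\R^d$, some barycenter of the $(z_i)_\#\mu_i$ has all its atoms of mass at least $n^{-6n}$.
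\item[(ii)] There are injective maps $z_i:X\to\R^2$ such that every barycenter of the $(z_i)_\#\mu_i$ has an atom of mass at most $n^{-(6-\beta)n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take the image of an optimal vertex and use \eqref{eq:vertex} and \eqref{eq:main}.

For (ii), take $f$ and $c$ from \eqref{eq:line}, with $\beta/2$ in place of $\beta$. Perturb the $f_i$ into injective maps $a_i:X\to\R$. We make the perturbation so small that $s(\x)=\sum_ia_i(x_i)$ differs from $\sum_if_i(x_i)$ by at most $1/2$, and that $W_{s^2}\leq2W_{c^2}$. Let $e_1,e_2,e_3\in\R^2$ be unit vectors with sum zero, and put $z_i=a_ie_i$. Then
\[
\sum_i|z_i-\bar z|^2=\frac12\sum_ia_i^2+\frac16s^2.
\]
So every barycenter is the image of a plan $\pi$ that is optimal for $s^2$. Such a plan gives $\{c\neq0\}$ a positive mass. Since $s^2\geq1/4$ on this set, that mass is at most $8W_{c^2}\leq n^{-(6-\beta)n}$.

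It remains to see that $\bar z$ is injective on $\spt(\pi)$. If two distinct atoms have the same image, their vectors $(a_i(x_i))_i$ differ by $(t,t,t)$ with $t\neq0$. Their sums are then $s$ and $s+3t$. Exchanging their first coordinates produces the sums $s+t$ and $s+2t$. This lowers the sum of squares by $4t^2$, against optimality.
\end{proof}

\begin{remark}
The restriction $k\geq3$ in Theorem \ref{th:main} is necessary. For $\emptyset\neq A\neq X$, the random variable $\mu_i(A)$ has a Beta density bounded by $n$. For $k=2$, Corollary \ref{cor:two} and a union bound over the pairs $(A,B)$ therefore give $\Prob_{\mm}(\alpha<t)\leq2nt\,4^n$ for $t\leq1$. Hence $\alpha\geq4^{-n}n^{-2}$ with probability tending to one.
\end{remark}

\begin{remark}\label{rmk:fixed}
The cost in \eqref{eq:line} has to depend on the weights. Fix a cost $c$ in advance, and triangulate the lower convex envelope of the points $(v_\x,c(\x))$ without adding vertices. This divides $\PP(X)^k$ into simplices, in each of which the barycentric coordinates of $\mm$ form an optimal plan. Conditionally on the simplex, the coordinate of its most expensive vertex is at least $t/r$ with probability at least $1-t$, for any $t\in(0,1)$. Thus
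\[
W_c(\mm)\geq\frac tr\,W_c^{(\infty)}(\mm)
\]
with probability at least $1-t$. The superexponential loss in Theorem \ref{th:main} is the price of having, as in \cite{AV}, one constant for all costs.
\end{remark}

\end{document}
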